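\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rd}{\mathbb{R}^{\mathrm{d}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\Vert #1\Vert_{L^2}}

\title{An Elementary Sample Complexity Analysis of the\\
Accelerated Natural Policy Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Accelerated Natural Policy Gradient (ANPG) algorithm for discounted Markov
decision processes with general parameterization. Mondal and Aggarwal showed that it reaches
accuracy $\epsilon$, up to the approximation error of the policy class, with
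$\cO((1-\gamma)^{-6}\epsilon^{-2})$ samples and $\cO((1-\gamma)^{-3}\epsilon^{-1})$
iterations. Their proof depends on the sharp analysis of accelerated stochastic gradient
descent by Jain et al. We give a short, self-contained proof for the same algorithm and the
same learning rates. One potential function handles the outer loop. An induction and a
telescoping sum handle the inner loop. The proof also removes a factor of the parameter
dimension, covers an inner loop without acceleration, and gives
$\cO((1-\gamma)^{-5}\epsilon^{-2})$ samples with a larger policy step.
\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent learns from sampled interaction which actions to
take in order to collect a large discounted reward. When there are many states, the search
is restricted to policies indexed by a parameter $\theta\in\Rd$. The Natural Policy Gradient
(NPG) method \citep{kakade2001} moves $\theta$ along the solution of a least squares problem.
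Its sample-based versions therefore have two loops. The inner loop spends $H$ stochastic
gradient steps on the least squares problem, and the outer loop makes $K$ policy updates.

For Fisher non-degenerate policies, \citet{liu2020} obtained an $\cO(\epsilon^{-3})$ sample
complexity with stochastic gradient descent (SGD) in the inner loop. \citet{mondal2024}
lowered it to $\cO(\epsilon^{-2})$ with their ANPG algorithm, which uses accelerated SGD
(ASGD). They saw that the outer loop depends on the inner loop only through its bias and its
mean squared error, so it is enough for both to be $\cO(1/H)$. To obtain these two bounds
they invoke Corollary~2 of \citet{jain2018}. That result carries most of the technical weight
of their proof: it requires a potential function argument for the accelerated decay of the
initial error, and a nearly exact operator computation of the covariance of the iterates.
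Later works analyze other inner loops directly, at the price of logarithmic factors
(Table~\ref{tab}). We are thus led to ask:

\begin{center}
\fbox{\parbox{0.85\linewidth}{Can the guarantee for ANPG be proved in full by a short
argument that imports no convergence theorem?}}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Analysis & Inner loop & Sample complexity & Inner loop bound\\
\hline
\citet{liu2020} & SGD & $\cO(\epsilon^{-3})$ & Imported\\
\citet{mondal2024} & ASGD & $\cO((1-\gamma)^{-6}\epsilon^{-2})$ & Imported\\
\citet{ganesh2026} & Mini-batch SGD & $\tilde{\cO}(\epsilon^{-2})$ & Direct\\
\hline
\textbf{This work}, original policy step & ASGD or SGD &
  $\cO((1-\gamma)^{-6}\epsilon^{-2})$ & Direct\\
\textbf{This work}, larger policy step & ASGD or SGD &
  $\cO((1-\gamma)^{-5}\epsilon^{-2})$ & Direct\\
\hline
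\end{tabular}
\caption{Analyses of NPG with discounted rewards and Fisher non-degenerate policies. The
dependence on $\gamma$ is suppressed in the first and third rows.}
\label{tab}
\end{table}

\subsection{Our Contributions and Challenges}

We show that it can.

$\bullet$ We prove Theorem~1 of \citet{mondal2024} from first principles, with their
algorithm, their learning rates, and their powers of $\epsilon$ and $1-\gamma$. The tools
are convexity, the Cauchy--Schwarz inequality, and the orthogonality of martingale
differences. We normalize the approximation error as their proof does. Their definition has
an extra factor $\frac12$, which we discuss after Assumption~\ref{ass:bias}.

$\bullet$ With no further work, the proof gives constants free of the dimension
$\mathrm{d}$, allows a policy step that saves a factor of $(1-\gamma)^{-1}$, and applies to
plain tail-averaged SGD.

The main obstacle is that ASGD couples two sequences $x_h$ and $v_h$, and its noise grows
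with the iterates. We observe that, at the learning rates of ANPG and with $q=\sqrt5/3$, the
gradient cancels from the update of $v_h-qx_h$, while the coupling cancels from the update of
$v_h+qx_h$. The first cancellation shows that each gradient step starts from a convex
combination of earlier iterates, so the iterates stay bounded in mean square. The second
shows that the gradients telescope, so their average is $\cO(1/H)$. Because the expected
gradient is affine, this bounds the bias and the mean squared error of the output at once.
We need neither a decay rate for the initial error nor the covariance of the iterates.

The outer loop also becomes shorter. The original proof combines a global convergence lemma,
a stationary convergence lemma, and an imported smoothness bound for the value function. We
replace all three with one inequality for one potential.

\subsection{Related Works}

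$\bullet$ \textbf{Global Sample Complexity:} We know of no proof of the ANPG theorem other
than the original, from which we keep the split of the error into bias and mean squared
error. The closest alternatives are those of \citet{ganesh2025} for average rewards and
\citet{ganesh2026} for concave functions of discounted returns. Both analyze unaccelerated
inner loops directly, and their bounds contain logarithmic factors. \citet{cesani2026} give a
last-iterate guarantee for a variance-reduced method based on importance sampling. It uses
$\tilde{\cO}((1-\gamma)^{-4}\epsilon^{-2})$ trajectories of mean length $(1-\gamma)^{-1}$,
which matches the last row of Table~\ref{tab} up to logarithms.

$\bullet$ \textbf{Tools for the Outer Loop:} The Kullback--Leibler (KL) potential is taken
from \citet{agarwal2021}. The idea of paying for its second-order term with the increase in
value is due to \citet{liu2020}. In place of smoothness of the value function we use a lower
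bound that is linear in the log-ratio of two policies
(\citealp[Proposition~6]{ghosh2020}; see also \citealp{vaswani2022}). We include its proof.

$\bullet$ \textbf{Tools for the Inner Loop:} Writing the error of an averaged iterate as a
boundary term plus a martingale goes back to \citet{polyak1992}. \citet{mou2020} develop the
constant step theory, including SGD with momentum. Our one-step estimate \eqref{eq:lms} is a
classical inequality for the least mean squares rule \citep{cesabianchi1996,hassibi1996}.
Changes of variables in momentum methods are also standard
\citep{ghadimi2015,kidambi2018,sebbouh2021}. What we add is the observation that, for ANPG,
such a change of variables reduces stability to convexity, after which the classical tools
suffice.

\section{Problem Formulation}

A Markov Decision Process (MDP) has a state space $\mathcal S$, an action space $\mathcal A$,
a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a transition kernel $P$, a discount factor
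$\gamma\in(0,1)$, and an initial distribution $\rho$. A policy $\pi$ generates a trajectory
by $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. Its value functions and its
advantage are
\[
Q^\pi(s,a)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\quad
V^\pi(s)=\E_{a\sim\pi(\cdot|s)}[Q^\pi(s,a)],\quad A^\pi=Q^\pi-V^\pi .
\]
Its return is $J^\pi=\E_{s\sim\rho}[V^\pi(s)]$. Both $Q^\pi$ and $J^\pi$ lie in
$[0,(1-\gamma)^{-1}]$. Its occupancy measure is the probability distribution
\[
\nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\big((s_t,a_t)\in\cdot\mid s_0\sim\rho,\ \pi\big).
\]
Let $\pi^*$ be an optimal policy, with return $J^*$ and occupancy measure $\nu^*$. The
learner searches over a class $\{\pi_\theta:\theta\in\Rd\}$, which need not contain $\pi^*$.
We write $J(\theta),Q_\theta,A_\theta,\nu_\theta$ for the quantities attached to
$\pi_\theta$, and set
\[
D(\theta)=\E_{(s,a)\sim\nu^*}\Big[\log\frac{\pi^*(a|s)}{\pi_\theta(a|s)}\Big]\ge0 .
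\]
This is the KL divergence between $\pi^*$ and $\pi_\theta$, averaged over the states that
$\pi^*$ visits. As in \citet{mondal2024}, its value at the initial parameter $\theta_0$ is
taken to be a finite constant.

\section{Algorithm}

Define the score, the Fisher matrix, and the compatible approximation error by
\[
\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad
F_\theta=\E_{\nu_\theta}[\psi_\theta\psi_\theta^\top],\qquad
\mathcal E_\nu(\omega,\theta)=
\E_\nu\Big[\Big(\frac{A_\theta}{1-\gamma}-\psi_\theta^\top\omega\Big)^2\Big].
\]
The natural gradient $\omega^*_\theta$ minimizes $\mathcal E_{\nu_\theta}(\cdot,\theta)$, so
it solves the normal equations
\begin{equation}\label{eq:normal}
F_\theta\,\omega_\theta^*=\frac{\E_{\nu_\theta}[A_\theta\psi_\theta]}{1-\gamma}
=\frac{\E_{\nu_\theta}[Q_\theta\psi_\theta]}{1-\gamma}.
\end{equation}
The second equality holds because the score has mean zero in every state.
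Algorithms~\ref{alg:sample} and~\ref{alg:anpg} are the two procedures of \citet{mondal2024}
in our notation. The first draws one data point $(\psi,Y)$ for this least squares problem.

\begin{algorithm}[ht]
\caption{Sampling at the parameter $\theta$}\label{alg:sample}
\begin{algorithmic}[1]
\State Draw independently a fair bit $X$ and $T,T'\in\{0,1,\dots\}$ with
$\Pr(T\ge t)=\Pr(T'\ge t)=\gamma^t$
\State Run $\pi_\theta$ from $s_0\sim\rho$ and set $(\hat s,\hat a)=(s_T,a_T)$
\State Set $s_0'=\hat s$; set $a_0'=\hat a$ if $X=0$, and draw
$a_0'\sim\pi_\theta(\cdot|\hat s)$ if $X=1$
\State Run $\pi_\theta$ from $(s_0',a_0')$ and set
$\hat A=2(1-2X)\sum_{t=0}^{T'}r(s_t',a_t')$
\State \textbf{Output:} $\psi=\psi_\theta(\hat s,\hat a)$ and $Y=\hat A/(1-\gamma)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
Algorithm~\ref{alg:sample} uses $2/(1-\gamma)$ state-action pairs in expectation, and
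\[
\E[\psi\psi^\top]=F_\theta,\qquad \E[Y\psi]=F_\theta\,\omega^*_\theta,\qquad
\E[Y^2]\le\sigma^2,\quad\text{where }\sigma=\frac{3}{(1-\gamma)^2}.
\]
\end{lemma}

The second procedure feeds these data points to ASGD and updates the policy with the average
of the last half of the iterates. Throughout, $H$ is a positive even integer. Sample
complexity means the expected total number of state-action pairs used.

\begin{algorithm}[ht]
\caption{ANPG \citep{mondal2024}}\label{alg:anpg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, loop lengths $K,H$, learning rates
$\eta,\alpha,\beta,\xi,\delta$
\For{$k=0,\dots,K-1$}
  \State $x_0=v_0=0$
  \For{$h=0,\dots,H-1$}
    \State $y_h=\alpha x_h+(1-\alpha)v_h$
    \State Draw a fresh $(\psi_h,Y_h)$ by Algorithm~\ref{alg:sample} at $\theta_k$ and set
           $g_h=(\psi_h^\top y_h-Y_h)\psi_h$
    \State $x_{h+1}=y_h-\delta g_h$
    \State $v_{h+1}=\beta y_h+(1-\beta)v_h-\xi g_h$
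  \EndFor
  \State $\omega_k=\frac2H\sum_{H/2<h\le H}x_h$
  \State $\theta_{k+1}=\theta_k+\eta\omega_k$
\EndFor
\State \textbf{Output:} $\theta_0,\dots,\theta_{K-1}$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}

We work under the three assumptions of \citet{mondal2024}. They are in force in every lemma
of this paper, and all proofs appear in the appendix.

\begin{assumption}\label{ass:score}
There are $G,B>0$ such that $\norm{\psi_\theta(s,a)}\le G$ and
$\norm{\psi_\theta(s,a)-\psi_{\theta'}(s,a)}\le B\norm{\theta-\theta'}$ for all
$\theta,\theta',s,a$.
\end{assumption}

\begin{assumption}\label{ass:bias}
$\mathcal E_{\nu^*}(\omega^*_\theta,\theta)\le\eb$ for all $\theta$.
\end{assumption}

This is the inequality that \citet{mondal2024} use, in step (d) of the proof of their
Lemma~3. Their assumption is printed with $\frac12\mathcal E_{\nu^*}$ on the left. On that
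reading $\sqrt{\eb}$ must become $\sqrt{2\eb}$, in their theorem as well as in ours.
Appendix~\ref{app:half} shows that no algorithm can avoid this factor.

\begin{assumption}\label{ass:fisher}
There is $\mu>0$ such that $F_\theta\succeq\mu I$ for all $\theta$.
\end{assumption}

The eigenvalues of $F_\theta$ thus lie in $[\mu,G^2]$. In particular $\mu\le G^2$, and
$\omega_\theta^*$ is unique. The inner learning rates of ANPG are
\begin{equation}\label{eq:rates}
\alpha=\frac{3\sqrt5G^2}{\mu+3\sqrt5G^2},\qquad \beta=\frac{\mu}{9G^2},\qquad
\xi=\frac1{3\sqrt5G^2},\qquad \delta=\frac1{5G^2}.
\end{equation}
Its policy step is $\eta_0$, and we allow any step up to $\eta_{\max}$, where
\[
\eta_0=\frac{\mu^2}{4G^2L},\qquad L=\frac{B}{(1-\gamma)^2}+\frac{2G^2}{(1-\gamma)^3},\qquad
\eta_{\max}=\frac{\mu(1-\gamma)^2}{2B}.
\]
Since $\eta_0\le\mu/(4L)\le\eta_{\max}$, the original choice is covered.

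\subsection{Outer Loop Analysis}

An exact NPG step lowers $D$ in proportion to the optimality gap, apart from the
approximation error and a loss of order $\eta^2\norm{\omega_\theta^*}^2$. The same step
raises $J$ by an amount of order $\eta\norm{\omega_\theta^*}^2$. We weight the two so that
these terms cancel:
\[
\Phi(\theta)=D(\theta)+\lambda\big(J^*-J(\theta)\big)\ge0,\qquad
\lambda=\frac{2B\eta}{\mu}.
\]

\begin{lemma}\label{lem:outer}
Let $0<\eta\le\eta_{\max}$ and
$p_\theta=\E_{\nu^*}[\psi_\theta]+\lambda F_\theta\,\omega_\theta^*$. Then
$\norm{p_\theta}\le2G$, and for all $\theta,\omega\in\Rd$,
\[
J^*-J(\theta)\le\sqrt{\eb}+\frac{\Phi(\theta)-\Phi(\theta+\eta\omega)}{\eta}
-p_\theta^\top(\omega-\omega^*_\theta)+2B\eta\norm{\omega-\omega^*_\theta}^2 .
\]
\end{lemma}

The potential term telescopes over the outer loop. Since $p_\theta$ does not depend on
$\omega$, the expectations of the last two terms are controlled by the bias and the mean
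squared error of the inner loop.

\subsection{Inner Loop Analysis}

Fix $k$ and condition on $\theta_k$ throughout this subsection. Write $F=F_{\theta_k}$,
$\omega^*=\omega^*_{\theta_k}$, and $\rms{Z}=(\E\norm{Z}^2)^{1/2}$. Put $c=1-\alpha$ and
$q=\xi/\delta=\sqrt5/3<1$. The rates \eqref{eq:rates} satisfy
\begin{equation}\label{eq:balance}
\alpha\beta=qc,\qquad 0\le c\le\tfrac12 .
\end{equation}
Substituting for $y_h$, the two updates of the inner loop therefore read
\begin{align*}
x_{h+1}&=x_h+c\,(v_h-x_h)-\delta g_h,\\
v_{h+1}&=v_h-qc\,(v_h-x_h)-q\delta g_h .
\end{align*}
Define $u_h=(v_h-qx_h)/(1-q)$ and $w_h=v_h+qx_h$, so that $v_h-x_h=(1-q)(u_h-x_h)$.
Subtracting $q$ times the first update from the second gives \eqref{eq:u} below, and adding
it gives \eqref{eq:w}:
\begin{align}
u_{h+1}&=(1-2qc)\,u_h+2qc\,x_h,\label{eq:u}\\
w_{h+1}&=w_h-2\xi g_h.\label{eq:w}
\end{align}
By \eqref{eq:u}, every operation on the pair $(x_h,u_h)$ is either a convex combination or a
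plain SGD step. Both kinds of operation preserve a ball in $L^2$.

\begin{lemma}\label{lem:bounded}
Let $R=\sigma/\sqrt\mu$. Then $\rms{x_h}$, $\rms{v_h}$ and $\rms{y_h}$ are at most $R$ for
all $h$.
\end{lemma}

By \eqref{eq:w}, a sum of consecutive gradients is then a difference of two bounded vectors,
however many terms it has. This gives both of the estimates that the outer loop needs.

\begin{lemma}\label{lem:inner}
Let $M=24G^2R/\mu=72\,G^2\mu^{-3/2}(1-\gamma)^{-2}$. Then
\[
\norm{\E[\omega_k\mid\theta_k]-\omega^*}\le\frac MH,\qquad
\E\big[\norm{\omega_k-\omega^*}^2\mid\theta_k\big]\le\frac{M^2}{H}.
\]
\end{lemma}

\citet{mondal2024} show that the bias is exponentially small in $H$, which is more than
Lemma~\ref{lem:inner} asserts. Nothing is lost for the theorem, since the last step of their
proof relaxes that bound to $\cO(1/H)$.

\subsection{Final Result}

Inserting Lemma~\ref{lem:inner} into Lemma~\ref{lem:outer} and summing over $k$ gives the
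theorem. Part (a) is Theorem~1 of \citet{mondal2024}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:score}--\ref{ass:fisher} hold. Run Algorithm~\ref{alg:anpg} with the
rates \eqref{eq:rates} and $0<\eta\le\eta_{\max}$. For every $K\ge1$ and every even $H\ge2$,
\begin{equation}\label{eq:main}
J^*-\frac1K\sum_{k=0}^{K-1}\E[J(\theta_k)]\le\sqrt{\eb}+\frac{C_1}{K}+\frac{C_2}{H},
\end{equation}
where
\[
C_1=\frac{D(\theta_0)}{\eta}+\frac{2B}{\mu(1-\gamma)},\qquad C_2=2GM+2B\eta M^2 .
\]
Hence, for $\epsilon\in(0,1]$, the choice $K=\lceil2C_1/\epsilon\rceil$ and
$H=2\lceil C_2/\epsilon\rceil$ makes the left side at most $\sqrt{\eb}+\epsilon$.
With this choice:
\begin{itemize}
\item[(a)] For $\eta=\eta_0$, the sample complexity is $\cO((1-\gamma)^{-6}\epsilon^{-2})$
and the iteration complexity is $\cO((1-\gamma)^{-3}\epsilon^{-1})$.
\item[(b)] For $\eta=\eta_{\max}$, they are $\cO((1-\gamma)^{-5}\epsilon^{-2})$ and
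$\cO((1-\gamma)^{-2}\epsilon^{-1})$.
\end{itemize}
The implied constants depend only on $G$, $B$, $\mu$ and $D(\theta_0)$.
\end{theorem}

We add two comments. First, the shorter proof does not worsen the dependence on any problem
parameter. At $\eta=\eta_0$, the constants $C_1$ and $C_2$ are at most universal multiples of
the coefficients of $1/K$ and $1/H$ in the original proof. The original coefficient of $1/H$
also contains a factor $\mathrm{d}$, which is absent here.

Second, $\alpha$ and $\beta$ enter the proof only through \eqref{eq:balance}. That condition
also holds for $\alpha=1$ and $\beta=0$, in which case $y_h=x_h$ and the inner loop is
tail-averaged SGD with step $1/(5G^2)$. Theorem~\ref{thm:main} therefore holds unchanged
without acceleration.

\section{Conclusion}

The sample complexity of ANPG follows from one potential inequality for the policy update
and from the boundedness of the inner iterates. The sharp theory of accelerated least
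squares is not needed, and avoiding it removes the explicit dependence on the dimension. Our
argument does use fresh unbiased samples and a positive lower bound on the Fisher matrix. It
would be interesting to find an equally short analysis for Markovian samples or for singular
Fisher matrices.

\appendix

\section{Proof of Lemma \ref{lem:sample}}

The expected number of pairs is $\E[T+T'+2]=2/(1-\gamma)$. Since
$\Pr(T=t)=(1-\gamma)\gamma^t$, the pair $(\hat s,\hat a)$ has law $\nu_\theta$. Condition on
this pair and on $X$. Since $\Pr(T'\ge t)=\gamma^t$, the reward sum has mean
$Q_\theta(\hat s,\hat a)$ if $X=0$ and $V^{\pi_\theta}(\hat s)$ if $X=1$. Thus
$\E[\hat A\mid\hat s,\hat a]=A_\theta(\hat s,\hat a)$, and the two identities follow from the
definition of $F_\theta$ and from \eqref{eq:normal}. Finally,
\[
\E[Y^2]\le\frac{4\,\E[(T'+1)^2]}{(1-\gamma)^2}=\frac{4(1+\gamma)}{(1-\gamma)^4}\le\sigma^2 .
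\]

\section{Proof of Lemma \ref{lem:outer}}

Let $\theta'=\theta+\eta\omega$ and
$\ell(s,a)=\log\pi_{\theta'}(a|s)-\log\pi_\theta(a|s)$. By Assumption~\ref{ass:score}, the
function $\ell$ is bounded and
\begin{equation}\label{eq:taylor}
\ell\ge\eta\,\psi_\theta^\top\omega-\tfrac12B\eta^2\norm{\omega}^2 .
\end{equation}
We express the change in both parts of $\Phi$ through $\ell$. By definition,
$D(\theta)-D(\theta')=\E_{\nu^*}[\ell]$. Next, take a trajectory of $\pi_\theta$ from $\rho$,
and write $r_t=r(s_t,a_t)$ and $\ell_t=\ell(s_t,a_t)$. The likelihood ratio of
$\pi_{\theta'}$ to $\pi_\theta$ up to time $t$ is $e^{\ell_0+\dots+\ell_t}$. Since $r_t\ge0$
and $e^z-1\ge z$,
\[
J(\theta')-J(\theta)=\sum_{t\ge0}\gamma^t\,\E\big[r_t\,(e^{\ell_0+\dots+\ell_t}-1)\big]
\ge\sum_{i\ge0}\E\Big[\ell_i\sum_{t\ge i}\gamma^tr_t\Big]
=\frac{\E_{\nu_\theta}[Q_\theta\,\ell]}{1-\gamma}.
\]
Therefore
\[
\Phi(\theta)-\Phi(\theta')\ge\int\ell\,d\zeta,\qquad\text{where}\quad
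\zeta=\nu^*+\frac{\lambda Q_\theta}{1-\gamma}\,\nu_\theta .
\]
The measure $\zeta$ is nonnegative, and its mass is at most $1+\lambda(1-\gamma)^{-2}\le2$
because $\eta\le\eta_{\max}$. By \eqref{eq:normal}, $\int\psi_\theta\,d\zeta=p_\theta$, so
$\norm{p_\theta}\le2G$. Integrating \eqref{eq:taylor} against $\zeta$ gives
\begin{equation}\label{eq:drop}
\frac{\Phi(\theta)-\Phi(\theta')}{\eta}\ge p_\theta^\top\omega-B\eta\norm{\omega}^2
\ge p_\theta^\top\omega-2B\eta\norm{\omega^*_\theta}^2
-2B\eta\norm{\omega-\omega_\theta^*}^2 .
\end{equation}
On the other hand,
\begin{equation}\label{eq:gain}
p_\theta^\top\omega_\theta^*
\overset{(a)}{\ge}\frac{\E_{\nu^*}[A_\theta]}{1-\gamma}-\sqrt{\eb}
+\lambda\mu\norm{\omega_\theta^*}^2
\overset{(b)}{=}J^*-J(\theta)-\sqrt{\eb}+2B\eta\norm{\omega_\theta^*}^2 .
\end{equation}
Step $(a)$ uses Assumption~\ref{ass:bias} with Cauchy--Schwarz, and
Assumption~\ref{ass:fisher}. Step $(b)$ uses Lemma~\ref{lem:pdl} and the choice of $\lambda$.
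Adding \eqref{eq:drop} and \eqref{eq:gain} proves the lemma.

\section{Proof of Lemma \ref{lem:bounded}}

We show by induction that $x_h$ and $u_h$ lie in the ball $\{Z:\rms{Z}\le R\}$. Both vanish
at $h=0$. If they lie in the ball, then so do the convex combinations
\[
v_h=qx_h+(1-q)u_h,\qquad y_h=(1-c)x_h+cv_h,\qquad u_{h+1}=(1-2qc)u_h+2qc\,x_h .
\]
It remains to treat $x_{h+1}=y_h-\delta(b-Y_h)\psi_h$, where $b=\psi_h^\top y_h$. Since
$\delta\norm{\psi_h}^2\le1$,
\begin{equation}\label{eq:lms}
\norm{x_{h+1}}^2\le\norm{y_h}^2-2\delta b(b-Y_h)+\delta(b-Y_h)^2
=\norm{y_h}^2-\delta b^2+\delta Y_h^2 .
\end{equation}
The sample is independent of $y_h$, so Lemma~\ref{lem:sample} gives
$\E[b^2]=\E[y_h^\top Fy_h]\ge\mu\,\E\norm{y_h}^2$. As $\delta\mu\le1$, we conclude that
$\E\norm{x_{h+1}}^2\le(1-\delta\mu)R^2+\delta\sigma^2=R^2$.

\section{Proof of Lemma \ref{lem:inner}}

By Lemma~\ref{lem:sample}, $g_h=F(y_h-\omega^*)+m_h$, where $m_h$ has mean zero given the
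earlier samples. Let a bar denote the average over $H/2\le h<H$. Then
$\bar g=F(\bar y-\omega^*)+\bar m$ and $\omega_k=\bar y-\delta\bar g$, so
\begin{equation}\label{eq:identity}
\omega_k-\omega^*=(F^{-1}-\delta I)\,\bar g-F^{-1}\bar m .
\end{equation}
Both matrices are symmetric with eigenvalues in $[0,1/\mu]$, because $\delta\le1/G^2$.

The gradients telescope by \eqref{eq:w}. Lemma~\ref{lem:bounded} gives
$\rms{w_h}\le(1+q)R$, and $(1+q)/\xi=(3\sqrt5+5)G^2\le12G^2$. Hence
\[
\rms{\bar g}=\frac{\rms{w_{H/2}-w_H}}{\xi H}\le\frac{24G^2R}{H}=\frac{\mu M}{H}.
\]
The $m_h$ are orthogonal in $L^2$. They satisfy
$\rms{m_h}\le\rms{g_h}\le G(GR+\sigma)\le2G^2R$, by Lemma~\ref{lem:bounded} and
$\sigma=\sqrt\mu R\le GR$. Hence
\[
\rms{\bar m}\le\frac{2G^2R}{\sqrt{H/2}}\le\frac{\mu M}{8\sqrt H}.
\]
Since $\E[\bar m]=0$, taking expectations in \eqref{eq:identity} bounds the bias by $M/H$.
Taking $L^2$ norms and using $H\ge2$ gives
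$\rms{\omega_k-\omega^*}\le M/H+M/(8\sqrt H)\le M/\sqrt H$.

\section{Proof of Theorem \ref{thm:main}}

Each $\Phi(\theta_k)$ is integrable, since $D$ is $G$-Lipschitz and $\E\norm{\omega_k}\le R$.
Apply Lemma~\ref{lem:outer} at $(\theta_k,\omega_k)$, and take expectations, first
conditionally on $\theta_k$. By Lemma~\ref{lem:inner},
\[
J^*-\E[J(\theta_k)]\le\sqrt{\eb}+\frac{\E[\Phi(\theta_k)]-\E[\Phi(\theta_{k+1})]}{\eta}
+\frac{2GM+2B\eta M^2}{H}.
\]
Averaging over $k$ gives \eqref{eq:main}, because $\Phi\ge0$ and $\Phi(\theta_0)/\eta\le C_1$.

Since $M=\cO((1-\gamma)^{-2})$ and $2B\eta\le\mu(1-\gamma)^2$, we have
$C_2=\cO((1-\gamma)^{-2})$, and so $H=\cO((1-\gamma)^{-2}\epsilon^{-1})$. The formula for
$C_1$ gives $K=\cO((1-\gamma)^{-3}\epsilon^{-1})$ when $\eta=\eta_0$, and
$K=\cO((1-\gamma)^{-2}\epsilon^{-1})$ when $\eta=\eta_{\max}$. By Lemma~\ref{lem:sample} the
expected number of samples is $2HK/(1-\gamma)$. This proves (a) and (b).

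\section{Auxiliary Lemma}

\begin{lemma}[Performance difference; \citealp{kakade2002}]\label{lem:pdl}
For every $\theta$, we have $J^*-J(\theta)=\E_{\nu^*}[A_\theta]/(1-\gamma)$.
\end{lemma}

\begin{proof}
Along a trajectory of $\pi^*$ from $\rho$, the right side equals
\[
\E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)+\gamma V^{\pi_\theta}(s_{t+1})-V^{\pi_\theta}(s_t)\big].
\]
The rewards contribute $J^*$, and the other terms telescope to $-J(\theta)$.
\end{proof}

\section{The Normalization in Assumption \ref{ass:bias}}\label{app:half}

This example is not used in the proof of Theorem~\ref{thm:main}. Take one state and five
actions. One action $a^*$ has reward $1$ and the others have reward $0$. For
$\theta\in\mathbb R$, let $\pi_\theta$ give probability $\frac12$ to $a^*$, and probabilities
$(2\pm\cos\theta)/16$ and $(2\pm\sin\theta)/16$ to the other four actions. The scores are
smooth and periodic, and $F_\theta\ge1/24$, so Assumptions~\ref{ass:score}
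and~\ref{ass:fisher} hold. The measure $\nu^*$ is concentrated on $a^*$, where the score is
$0$ and the advantage is $\frac12$. Hence, for every $\theta$,
\[
J^*-J(\theta)=\frac{1}{2(1-\gamma)}=\sqrt{\mathcal E_{\nu^*}(\omega^*_\theta,\theta)} .
\]
The coefficient of $\sqrt{\eb}$ in Theorem~\ref{thm:main} therefore cannot be lowered. If one
instead takes $\eb=\frac12\mathcal E_{\nu^*}(\omega^*_\theta,\theta)$, then every policy in
the class has optimality gap exactly $\sqrt{2\eb}$.

\end{document}
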